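# Optimal Switching without Tuning in Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of threshold in the SWITCH estimators of Wang, Agarwal and Dudík, which use a reward model wherever the importance weight exceeds the threshold. Their tuning rule aims at the smallest value, over all thresholds, of the variance plus a squared bound on the bias. We show that this rule attains the minimax risk up to a constant when rewards are nonnegative. In general it loses a factor of the order of the noise level divided by the range of the mean rewards. We then propose the REFLECT estimator, which has no parameter and estimates no variance. Its mean squared error (MSE) is bounded by the best threshold's value *with leading constant one*. For deterministic target policies, conditionally on the contexts, there is no remainder. In general the remainder is $O(1/n)$ and involves no importance weights. No estimator can improve the constant on either the variance or the bias. REFLECT is minimax optimal up to a universal constant at every sample size, without knowing the noise level.

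## 1 Introduction

In off-policy evaluation, a log of contexts, actions and rewards collected by one policy is used to estimate the value of another. Inverse propensity scoring (IPS) and the doubly robust (DR) estimator (Dudík et al., 2011) are unbiased, but a few large importance weights can make them useless. The usual remedy is to cap or discard the large weights (Ionides, 2008; Bottou et al., 2013). The SWITCH estimators of Wang et al. (2017) instead hand the corresponding actions to a reward model.

Each of these methods has a threshold, and the best threshold depends on the unknown reward distribution. Wang et al. select it by minimizing the sample variance plus a squared upper bound on the bias. They argue informally that the result is minimax optimal. Related criteria appear in Thomas & Brunskill (2016), Su et al. (2020a), Ma & Wang (2020) and Liu et al. (2026). Another line of work uses Lepski's method, which requires deviation bounds and loses a constant factor (Su et al., 2020b; Orenstein, 2022). All of these treat tuning as a second estimation problem, in which the variance must be estimated or bounded exactly where data are scarcest. We therefore ask: *How much does it cost not to know the threshold?*

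Our first results concern the existing rule. It is optimal up to a constant for nonnegative rewards. Over the full reward class of Wang et al., its worst-case ratio to the minimax risk is $\Theta(1+\sigma/R_{\max})$, where $\sigma$ bounds the noise and $R_{\max}$ bounds the mean rewards. It can even be inconsistent along problems whose minimax risk tends to zero.

Our main result is that the quantity this rule aims at can be attained with no loss in the leading constant. Add the terms of DR in order of decreasing importance weight. After each addition, move the running sum back into the range that the true partial sum is known to occupy. This estimator, REFLECT, satisfies the variance-plus-bias bound of every threshold simultaneously. It needs no moment condition on the weights and no bound on the rewards themselves. Matching lower bounds show that its constants are the best possible.

In summary, the first part of the paper determines what tuning can achieve and where the existing rule falls short. The second part attains the limit.

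## 2 Setup

We follow the notation of Wang et al. (2017). We observe $n$ i.i.d. rounds with context $x_i\sim\lambda$, action $a_i\sim\mu(\cdot\mid x_i)$ from a finite set, and reward $r_i\sim D(\cdot\mid x_i,a_i)$. The goal is to estimate the value $v^\pi=\mathbb E_\pi[r]$ of a target policy $\pi$.

Both policies are known, and the importance weights $\rho(x,a)=\pi(a\mid x)/\mu(a\mid x)$ are finite. We write $\rho_i=\rho(x_i,a_i)$. The mean reward $r^*(x,a)$ lies in $[0,R_{\max}(x,a)]$ for a known function $R_{\max}$. Individual rewards may lie outside this range. We also have a fixed reward model $\hat r(x,a)\in[0,R_{\max}(x,a)]$, which may be arbitrarily inaccurate.

For each round $i$ and action $a$ with $\pi(a\mid x_i)>0$, put
$$
Z_{i,a}=\frac1n\Big[\pi(a\mid x_i)\,\hat r(x_i,a)+\mathbf 1(a_i=a)\,\rho_i\big(r_i-\hat r(x_i,a)\big)\Big].
$$
DR is the sum of these terms, and IPS is the case $\hat r\equiv0$. SWITCH-DR with threshold $\tau\ge0$ is
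$$
\hat v_\tau=\sum_{(i,a):\,\rho(x_i,a)\le\tau}Z_{i,a}+\frac1n\sum_{(i,a):\,\rho(x_i,a)>\tau}\pi(a\mid x_i)\,\hat r(x_i,a).
$$
Plain SWITCH uses the IPS terms in the first sum.

Let $X=(x_1,\dots,x_n)$. The value of $\pi$ on the observed contexts and the empirical bias bound are
$$
v_X=\frac1n\sum_i\mathbb E_\pi[r\mid x_i],\qquad
\hat B(\tau)=\frac1n\sum_i\mathbb E_\pi\big[R_{\max}\mathbf 1(\rho>\tau)\mid x_i\big].
$$
For both variants, $|\mathbb E[\hat v_\tau\mid X]-v_X|\le\hat B(\tau)$. The symbols $\lesssim$ and $\Theta$ hide universal constants only.

## 3 Limits of Threshold Tuning

We first define the benchmark and show that no estimator can improve on it. We then analyze the existing rule.

### 3.1 Oracle Framework

Define
$$
V(\tau)=\frac1n\mathbb E_\mu\big[\rho^2(r-\hat r)^2\mathbf 1(\rho\le\tau)\big],\qquad
B(\tau)=\mathbb E_\pi\big[R_{\max}\mathbf 1(\rho>\tau)\big],
$$
$$
\mathrm{Opt}_n=\inf_{\tau\ge0}\big\{V(\tau)+B(\tau)^2\big\},\qquad
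\mathrm{Rem}_n=\frac1n\mathbb E_\pi\big[R_{\max}^2+(r-\hat r)^2\big].
$$
We assume $\mathrm{Rem}_n<\infty$. This term contains no importance weights, and is at most $2/n$ when rewards lie in $[0,1]$ and $R_{\max}\equiv1$.

The quantity $V(\tau)$ is within $\mathrm{Rem}_n$ of the variance of SWITCH-DR. Indeed, with $d(x)=\mathbb E_\pi[(r-\hat r)\mathbf 1(\rho\le\tau)\mid x]$,
$$
n\operatorname{Var}(\hat v_\tau)=nV(\tau)-\mathbb E[d^2]+\operatorname{Var}\big(d+\mathbb E_\pi[\hat r\mid x]\big),
$$
and each of the last two terms is at most $\mathbb E_\pi[R_{\max}^2]$ in size. So $\mathrm{Opt}_n$ is the guarantee available to an oracle that knows the variance at every threshold.

**Theorem 1.** *Let $R_{\max}\equiv1$.*

*(a) Fix a constant model $\hat r\in[0,1]$ and nonnegative constants $c_1,c_2,c_3$. Suppose that for every $n,\lambda,\mu,\pi$ some estimator satisfies, for all reward distributions,*
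$$
\mathrm{MSE}\le\inf_\tau\big\{c_1V(\tau)+c_2B(\tau)^2\big\}+c_3\,\mathrm{Rem}_n .
$$
*Then $c_1\ge1$ and $c_2\ge1$.*

*(b) For every $n$ there are $\lambda,\mu,\pi,\hat r$ and two reward functions with values in $[0,1]$ such that $\inf_\tau\mathrm{MSE}(\hat v_\tau)\le1/(16n)$ under both, while every estimator has MSE at least $1/128$ under one of them.*

**Choice of benchmark:** Part (b) shows that the bias bound cannot be replaced by the actual bias. A threshold chosen in hindsight can exploit cancellations that the data do not reveal. Part (a) rules out even a better constant. When $\hat r\equiv1/2$, a fixed threshold has squared bias at most $B(\tau)^2/4$, but no estimator can keep this factor of four for all thresholds at once.

**Relation to the minimax risk:** By the *homogeneous setting* we mean that $\lambda$ has no atoms, $R_{\max}\equiv1$, and $\operatorname{Var}(r\mid x,a)\le\sigma^2$ for a constant $\sigma$. Other constant values of $R_{\max}$ follow by scaling. Let $R_n$ be the minimax MSE over these reward distributions, for estimators that know $\lambda,\mu,\pi$ and $\sigma$. Put
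$$
\nu=\frac{1+\sigma^2}{n},\qquad
\Delta_n=\inf_\tau\big\{\nu\,\mathbb E_\mu[\rho^2\mathbf 1(\rho\le\tau)]+B(\tau)^2\big\}.
$$

**Proposition 1.** *In the homogeneous setting, for every $n$, we have $\Delta_n/128\le R_n\le\Delta_n$ and $\Delta_n\ge\min\{\nu,1\}/2$.*

Ma et al. (2022) prove the corresponding characterization for multi-armed bandits with bounded rewards. Proposition 1 is a routine extension using the randomized rewards of Wang et al., and we include it as a yardstick.

### 3.2 The Risk of Variance-based Tuning

Write $\hat v_\tau=\frac1n\sum_iY_i(\tau)$, where $Y_i(\tau)/n$ is the contribution of round $i$. The rule of Wang et al. is
$$
\hat\tau\in\operatorname*{argmin}_{\tau\ge0}\ \widehat{\operatorname{Var}}_\tau+\hat B(\tau)^2,\qquad
\widehat{\operatorname{Var}}_\tau=\frac1{n^2}\sum_i\big(Y_i(\tau)-\hat v_\tau\big)^2. \tag{1}
$$

**Theorem 2.** *In the homogeneous setting, the following hold for both SWITCH and SWITCH-DR.*

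*(a) If rewards are nonnegative and $n\ge2$, then $\mathrm{MSE}(\hat v_{\hat\tau})\lesssim R_n$.*

*(b) If $n\ge8(1+\sigma)^3$, the supremum of $\mathrm{MSE}(\hat v_{\hat\tau})/R_n$ over $\lambda,\mu,\pi,\hat r$ and $D$ is $\Theta(1+\sigma)$.*

**Comparison with the original claim:** Part (a) confirms the optimality asserted by Wang et al. for nonnegative rewards, which include those in their experiments. Part (b) shows that it does not hold uniformly over their reward class. For $\sigma$ of order $n^{1/3}$, our example has $R_n=O(n^{-1/3})$, while the rule has MSE at least $1/512$ even if its output is clipped to $[0,1]$. The example lies outside the large-sample regime of their lower bound, where IPS is already optimal.

**Proof sketch:** For the failure, place a skewed noise on the actions with large weights, so that its rare negative value is often absent from the log. The observed terms then agree with one another, and the rule keeps them. Their sum is far larger than the mean rewards allow, but (1) never checks this. For nonnegative rewards, the sample variance controls the largest kept term and the bias bound controls the rest. The full proof is in Appendix B.

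## 4 Switching without a Threshold

The failure above suggests using the bias bound as a constraint on the estimate. We show in this section that doing so makes the variance estimate unnecessary.

### 4.1 The REFLECT Estimator

List the pairs $(i,a)$ with $\pi(a\mid x_i)>0$ in order of decreasing $\rho(x_i,a)$, breaking ties lexicographically. Number them $k=1,\dots,K$. If pair $k$ is $(i,a)$, put
$$
Z_k=Z_{i,a},\qquad b_k=\tfrac1n\,\pi(a\mid x_i)R_{\max}(x_i,a),\qquad \beta_k=b_1+\dots+b_k .
$$
Starting from $y_0=\beta_0=0$, compute
$$
y_k=\min\big\{\beta_k,\ \max\{0,\ y_{k-1}+Z_k\}\big\},\qquad \hat v_{\mathrm{REF}}=y_K. \tag{2}
$$
This takes one sort and one pass, and uses the same inputs as (1).

If the last step at which the constraint binds is $k$, then $\hat v_{\mathrm{REF}}$ equals $\sum_{j>k}Z_j$ plus either $0$ or $\beta_k$. Thus REFLECT is itself a switching estimator. The data choose both the cutoff and whether to impute $0$ or $R_{\max}$ above it.

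### 4.2 Oracle Inequalities

We begin with deterministic target policies, for which the result is exact.

**Theorem 3.** *If $\pi$ is deterministic, then*
$$
\mathbb E\big[(\hat v_{\mathrm{REF}}-v_X)^2\mid X\big]\le\min_{\tau\ge0}\Big\{\operatorname{Var}(\hat v_\tau\mid X)+\hat B(\tau)^2\Big\},
$$
*where $\hat v_\tau$ is SWITCH-DR. Suppose in addition that rewards lie in $[0,1]$ and $R_{\max}\equiv1$. Then for every $\delta\in(0,1)$, with conditional probability at least $1-\delta$,*
$$
|\hat v_{\mathrm{REF}}-v_X|\le\min_{\tau\ge0}\Big\{\hat B(\tau)+\sqrt{2\operatorname{Var}(\hat v_\tau\mid X)\log(2/\delta)}+\frac{\tau\log(2/\delta)}{3n}\Big\}.
$$

The first bound is the minimum of criterion (1) with the true conditional variance in place of the sample variance. Taking $\tau$ large shows that REFLECT never has a larger conditional MSE for $v_X$ than DR.

The second bound is what Bernstein's inequality gives for the best fixed threshold, with the same constants. That threshold depends on $\delta$, whereas REFLECT does not.

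For arbitrary policies and the population value, only a weight-free remainder is added.

**Theorem 4.** *For every $n,\lambda,\mu,\pi,\hat r$ and every reward distribution,*
$$
\mathbb E\big[(\hat v_{\mathrm{REF}}-v^\pi)^2\big]\le\mathrm{Opt}_n+3\,\mathrm{Rem}_n .
$$

Together with Theorem 1, this identifies the optimal constants as $c_1=c_2=1$.

**Corollary 1.** *In the homogeneous setting, $\mathrm{MSE}(\hat v_{\mathrm{REF}})\le13\Delta_n\lesssim R_n$ for all $n$ and $\sigma$.*

*Proof.* We have $\mathrm{Opt}_n\le\Delta_n$, $\mathrm{Rem}_n\le2\nu$ and $\hat v_{\mathrm{REF}}\in[0,1]$. So the MSE is at most $\min\{1,\Delta_n+6\nu\}$. Now apply Proposition 1. ∎

**Proof sketch of Theorems 3 and 4:** Fix any $\tau$. Once the weights above $\tau$ have been processed, the running sum and its target lie in the same interval of length $\hat B(\tau)$. The squared error is then at most $\hat B(\tau)^2$, whatever the noise was. Each later step adds a centered term, which costs its variance, and then projects onto an interval containing the target, which costs nothing. The threshold appears only in the analysis. The remainder in Theorem 4 accounts for dependence between actions of one round and for the sampling of contexts. The full proofs are in Appendix C.

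**Comparison with other shrinkage schemes:** Clipping and its smooth variants replace $\rho$ by $\rho\,u(\rho)$ for a nonincreasing function $u$ with values in $[0,1]$. Lemma 3 shows that $\mathrm{Opt}_n$ is at most twice the corresponding variance-plus-bias bound for any such $u$. So REFLECT competes with all these schemes within a factor of two.

Several earlier methods are related to REFLECT:

1. Su et al. (2020a) extend (1) to smooth shrinkage. Their selection guarantee compares the chosen estimator with the unbiased candidates. Theorem 4 compares with every threshold.
2. Su et al. (2020b) and Orenstein (2022) obtain oracle inequalities by the method of Lepski (1990), with leading constants larger than one. They use deviation bounds and need no known bias bound. REFLECT makes the opposite assumption. Their guarantees can therefore be better when the true bias is uniformly much smaller than $B$.
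3. Ma et al. (2022) compute an optimal switching set for bounded rewards, where the range also bounds the noise. De Chaisemartin (2021) finds the minimax linear combination of estimates of bounded effects, with weights that depend on their variances. Corollary 1 needs no information about the noise.
4. Metelli et al. (2021) obtain sub-Gaussian tails with a parameter that depends on $\delta$. Devroye et al. (2016) remove such dependence in mean estimation by intersecting confidence intervals, at a loss in constants. Theorem 3 has no such loss.

The ingredients of (2) are classical. The recursion is the two-sided Skorokhod reflection (Kruk et al., 2007), here with a moving boundary. Its intervals are worst-case bounds in the sense of Manski (1990). The one-step inequality is the one used to analyze projected stochastic gradient descent (Nemirovski et al., 2009). To our knowledge, their use in place of threshold selection and the resulting inequalities are new.

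## 5 Conclusion

We have shown that the best variance-plus-bias bound among SWITCH-DR estimators is attained, with optimal constants, by a single estimator that is never tuned. The variance-based rule is safe for nonnegative rewards but can fail under skewed noise. Our results are theoretical, and we have not compared the two methods on data. Open questions include the best constant against smooth shrinkage, and whether an exact inequality holds in reinforcement learning, where the terms being added are strongly dependent.

---

## A Proofs of Theorem 1 and Proposition 1

### A.1 Proof of Theorem 1

There are two actions. The target always plays the first, and the second has reward zero.

For part (a), let the first action be logged with probability $k/n$ in every context. A zero threshold gives $V=0$ and $B=1$. A large threshold gives $V=\mathbb E_\pi[(r-\hat r)^2]/k$ and $B=0$.

**The bias constant.** Take $n=k^3$. In the first problem $r\equiv1$, so the assumed bound gives $\mathrm{MSE}\le c_1/k+2c_3/n$. Hence the estimate tends to $1$ in probability as $k\to\infty$.

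In the second problem, $r=1-k^2$ with probability $k^{-2}$ and $r=1$ otherwise. The value is $0$ and $\mathbb E_\pi[(r-\hat r)^2]\le k^2$, so the assumed bound gives $\mathrm{MSE}\le c_2+2c_3/k$.

The two logs can be coupled to agree with probability at least $1-1/k$. So the estimate tends to $1$ in the second problem too, and $c_2\ge1$.

**The variance constant.** Let $r\sim\mathcal N(\theta,s^2)$ with $\theta\in[0,1]$, $k=s^3$ and $n=s^4$. The log has Fisher information $k/s^2=s$ about $\theta=v^\pi$.

By the van Trees inequality (Gill & Levit, 1995), the Bayes MSE is at least the reciprocal of the sum of the data and prior informations. The squared-sine prior on $[0,1]$ has information below $40$. So some $\theta$ has $\mathrm{MSE}\ge1/(s+40)$. The assumed bound is at most $c_1(s^2+1)/s^3+c_3(s^2+2)/s^4$. Letting $s\to\infty$ gives $c_1\ge1$.

**The actual bias.** For part (b), take $\hat r\equiv1/2$ and two equally likely types of context. In the first type, the target action is always logged and has reward $1$. In the second, it is logged with probability $1/(2n)$ and its reward is either always $1/2$ or always $0$.

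In the former case, $v^\pi=3/4$ and $\hat v_1$ is unbiased with variance $1/(16n)$. In the latter, $\hat v_0=v^\pi=1/2$. The logs are within total variation $1/4$, so Lemma 1 gives the claim. ∎

### A.2 Proof of Proposition 1

SWITCH with $\hat r\equiv0$ shows that $R_n\le\Delta_n$. By Jensen's inequality, $\mathbb E_\mu[\rho^2\mathbf 1(\rho\le\tau)]\ge(1-B(\tau))^2$. Therefore $\Delta_n\ge\nu/(1+\nu)\ge\min\{\nu,1\}/2$.

**Choosing the perturbation.** Let $\delta=\sqrt{\Delta_n}$, $\tau=\delta/\nu$ and $h=\min\{1,\rho/\tau\}$. Set
$$
H=\mathbb E_\mu[\rho h]=B(\tau)+\frac\nu\delta\,\mathbb E_\mu[\rho^2\mathbf 1(\rho\le\tau)].
$$
Then $H\ge\delta$. This is clear if $B(\tau)\ge\delta$, and otherwise
$$
\delta H\ge B(\tau)^2+\nu\,\mathbb E_\mu[\rho^2\mathbf 1(\rho\le\tau)]\ge\delta^2 .
$$
Put $\theta=\delta h/(4H)\in[0,1/4]$. Since $h^2\le\rho h/\tau$,
$$
\mathbb E_\mu[\rho\theta]=\delta/4,\qquad \mathbb E_\mu[\theta^2]\le\nu/16 .
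$$

**Testing.** Compare the mean rewards $1/2+\theta$ and $1/2$. Use Gaussian rewards with variance $\sigma^2$ if $\sigma\ge1$, and Bernoulli rewards if $\sigma<1$. The KL divergence at each pair $(x,a)$ is at most $8\theta^2/(1+\sigma^2)$, so the divergence between the logs is at most $1/2$. Pinsker's inequality and Lemma 1 give an MSE of at least $\delta^2/128$.

**Removing the Bernoulli noise.** Bernoulli rewards may violate the variance bound, so we simulate them by deterministic rewards. Split the contexts into $N$ cells of probability $1/N$, and draw an independent uniform variable for each cell. Let the reward at $(x,a)$ be $1$ if the variable of the cell of $x$ is below the desired mean, and $0$ otherwise.

Averaged over this draw, the law of the log is within total variation $n^2/N$ of the Bernoulli one. The random value has the desired mean and variance at most $1/N$. We may restrict to estimators with values in $[0,1]$, so letting $N\to\infty$ transfers the bound. ∎

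## B Proof of Theorem 2

### B.1 Lower Bound

The supremum of the ratio is at least one by the definition of $R_n$, so assume $\sigma\ge64$.

**The problem.** Take $\hat r\equiv0$, for which the two variants coincide, and a deterministic target. Call a set of contexts of probability $b=\sigma^{-1/2}$ *hard*. Elsewhere the target action is always logged and has reward $0$.

On hard contexts it is logged with probability $p=\sigma^{3/2}/n$. With $c=\sqrt\sigma/4$, its reward there is $-c(\sigma-1)$ with probability $1/\sigma$, and $c$ otherwise. This reward has mean $0$ and variance $c^2(\sigma-1)\le\sigma^2$. So $v^\pi=0$, and the threshold $\tau=1$ gives $R_n\le\nu+b^2\le2/\sigma$.

**The choice made by the rule.** Let $N$ count the rounds with $\rho_i=1/p$, so that $\mathbb EN=\sigma$. Consider three events:

- No negative reward is seen. This has probability $(1-1/n)^n\ge1/4$.
- We have $\sigma/2\le N\le3\sigma/2$.
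- At least a fraction $b/2$ of the observed contexts are hard.

By Chebyshev's inequality, each of the last two fails with probability at most $4/\sigma$. So all three hold with probability at least $1/8$.

On their intersection, each of the $N$ rounds contributes $c/(np)=1/(4\sigma)$ when kept. Criterion (1) is at most $N/(16\sigma^2)\le3/(32\sigma)$ for $\tau\ge1/p$. It is at least $b^2/4=1/(4\sigma)$ for $\tau<1/p$. So the rule keeps every term and returns $N/(4\sigma)\in[1/8,3/8]$. Its MSE is at least $1/512\ge\sigma R_n/1024$.

### B.2 Upper Bounds

By Proposition 1 it suffices to compare with $\Delta=\Delta_n$, and $1/n\le2\Delta$. Since $\mathbb E(v_X-v^\pi)^2\le1/n$, it suffices to bound the second moment of $L=|\hat v_{\hat\tau}-v_X|$.

For both variants we can write
$$
Y_i(t)=U_i\mathbf 1(\rho_i\le t)+m_i(t).
$$
Here $U_i$ is $\rho_ir_i$ or $\rho_i(r_i-\hat r(x_i,a_i))$, and $m_i(t)\in[0,1]$ depends only on $x_i$. Moreover, $\frac1n\sum_i|m_i(t')-m_i(t)|\le\hat B(t)$ for $t'\ge t$.

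Fix $\tau$ with $\nu\,\mathbb E_\mu[\rho^2\mathbf 1(\rho\le\tau)]+B(\tau)^2\le2\Delta$, and let
$$
C^2=\frac1{n^2}\sum_iY_i(\tau)^2+\hat B(\tau)^2 .
$$
Then $\mathbb EC^2\lesssim\Delta$. By (1), both $\widehat{\operatorname{Var}}_{\hat\tau}$ and $\hat B(\hat\tau)^2$ are at most $C^2$.

**Two inequalities.** For a fixed $t_0\ge\tau$, put
$$
M=\sup_{t\le t_0}\big|\hat v_t-\mathbb E[\hat v_t\mid X]\big|,\qquad T=\frac1n\sum_{i:\,t_0<\rho_i\le\hat\tau}U_i .
$$
Considering $\hat\tau\le t_0$ and $\hat\tau>t_0$ separately gives the first bound below. Lemma 2, applied given $X$, gives the second:
$$
L\le M+2C+|T|,\qquad \mathbb EM^2\le16\nu\,\mathbb E_\mu[\rho^2\mathbf 1(\rho\le t_0)]. \tag{3}
$$
If $\rho_i\le\hat\tau$, then
$$
U_i=(Y_i(\hat\tau)-\hat v_{\hat\tau})+(\hat v_{\hat\tau}-v_X)+(v_X-m_i(\hat\tau)).
$$
So for any set $J$ of such rounds, the Cauchy–Schwarz inequality gives
$$
\Big|\frac1n\sum_{i\in J}U_i\Big|\le\sqrt{|J|}\,C+\frac{|J|}n(L+1). \tag{4}
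$$

**Nonnegative rewards.** Take $t_0=\tau$ and $A_i=|U_i|\mathbf 1(\rho_i>\tau)$. Nonnegativity gives $\mathbb EA_i\le2B(\tau)$.

Nonnegative numbers $z_i$ with sum $S$ satisfy
$$
(S-\max_iz_i)^2\le\sum_iz_i(S-z_i)=\sum_{i\ne j}z_iz_j .
$$
Apply (4) to the term of $T$ that is largest in absolute value, and this inequality to the others. As $n\ge2$, (3) yields
$$
\frac L2\le M+3C+\frac1n+\frac1n\Big(\sum_{i\ne j}A_iA_j\Big)^{1/2}.
$$
By independence, the last term has second moment at most $4B(\tau)^2$. Hence $\mathbb EL^2\lesssim\Delta$, which proves (a).

**General rewards.** Let $s=1+\sigma$. Choose $t_1$ with
$$
\mathbb P_\mu(\rho>t_1)\le s/n\le\mathbb P_\mu(\rho\ge t_1),
$$
and set $t_0=\max\{\tau,t_1\}$. If $t_1>\tau$, then $t_1s/n\le B(\tau)$, and so
$$
\nu\,\mathbb E_\mu[\rho^2\mathbf 1(\tau<\rho\le t_1)]\le\frac{s^2}n\,t_1B(\tau)\le sB(\tau)^2 .
$$
In either case $\mathbb EM^2\lesssim s\Delta$.

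Let $N$ count the rounds with $\rho_i>t_0$, so that $\mathbb EN\le s$. On the event $N\le n/2$, (3) and (4) give
$$
L/2\le M+(2+\sqrt N)\,C+N/n .
$$
A round with $\rho_i>t_0$ has $Y_i(\tau)\in[0,1]$ and contributes at most $1/n$ to $\hat B(\tau)$. The other rounds are independent of it. Thus $\mathbb E[C^2\mid\rho_i>t_0]\lesssim\Delta$, and summing over $i$ gives $\mathbb E[NC^2]\lesssim s\Delta$. Also $\mathbb E(N/n)^2\le s/n$. So this event contributes $\lesssim s\Delta$ to $\mathbb EL^2$.

On the event $N>n/2$, use $L^2\le2\hat v_{\hat\tau}^2+2$ together with
$$
\hat v_{\hat\tau}^2=\frac{\sum_{i\ne j}Y_i(\hat\tau)Y_j(\hat\tau)}{n(n-1)}+\frac n{n-1}\widehat{\operatorname{Var}}_{\hat\tau}
\le\frac{\sum_{i\ne j}(|U_i|+1)(|U_j|+1)}{n(n-1)}+2C^2 .
$$
We have $\mathbb E(|U_i|+1)\le2s$. Since $n\ge8$, the event requires that at least $n/4$ rounds other than $i$ and $j$ have weight above $t_0$. That requirement is independent of rounds $i,j$ and has probability at most $4s/n$.

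So this event contributes $\lesssim s^3/n+\Delta$. Finally $\nu\le1$, so $\Delta\ge\nu/2\ge s^2/(4n)$. Hence $\mathbb EL^2\lesssim s\Delta$. ∎

## C Proofs of Theorems 3 and 4

Let $\eta_k=\mathbb E[Z_k\mid X]$. If pair $k$ is $(i,a)$, then $\eta_k=\pi(a\mid x_i)r^*(x_i,a)/n\in[0,b_k]$. Define
$$
\xi_k=Z_k-\eta_k,\qquad e_k=y_k-(\eta_1+\dots+\eta_k),
$$
so that $e_K=\hat v_{\mathrm{REF}}-v_X$. The sum $\eta_1+\dots+\eta_k$ lies in $[0,\beta_k]$, and (2) projects onto that interval. Therefore
$$
|e_k|\le\beta_k,\qquad |e_k|\le|e_{k-1}+\xi_k| . \tag{5}
$$
Fix $\tau$, and let $\ell$ be the number of pairs with weight above $\tau$. Both $\ell$ and the ordering are functions of $X$, and $\beta_\ell=\hat B(\tau)$. By (5),
$$
e_K^2\le\hat B(\tau)^2+\sum_{k>\ell}\xi_k^2+2\sum_{k>\ell}e_{k-1}\xi_k . \tag{6}
$$

### C.1 Proof of Theorem 3

All expectations here are conditional on $X$. Each round has exactly one pair, so the $\xi_k$ are independent and centered. The last sum in (6) has mean zero, and
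$$
\sum_{k>\ell}\mathbb E\xi_k^2=\operatorname{Var}(\hat v_\tau\mid X)=:w .
$$
This proves the first bound.

For rewards in $[0,1]$ and $k>\ell$, the variable $Z_k$ ranges over an interval of length at most $\tau/n$. So $|\xi_k|\le\tau/n$. Put $c=\tau/(3n)$. For $0<\theta<1/c$, Bernstein's bound on the moment generating function is
$$
\mathbb Ee^{\pm\theta\xi_k}\le\exp\Big(\frac{\theta^2\,\mathbb E\xi_k^2}{2(1-c\theta)}\Big).
$$
By (5) and independence, $\mathbb E\cosh(\theta e_k)$ is at most this factor times $\mathbb E\cosh(\theta e_{k-1})$. Hence
$$
\mathbb Ee^{\theta|e_K|}\le2\,\mathbb E\cosh(\theta e_K)\le2\exp\Big(\theta\hat B(\tau)+\frac{\theta^2w}{2(1-c\theta)}\Big).
$$
Markov's inequality, optimized over $\theta$ (Boucheron et al., 2013, Section 2.4), gives
$$
\mathbb P\big(|e_K|>\hat B(\tau)+\sqrt{2wt}+ct\big)\le2e^{-t}.
$$
Take $t=\log(2/\delta)$. The minimizing $\tau$ is nonrandom given $X$, so no union bound is needed. ∎

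### C.2 Proof of Theorem 4

Write
$$
\bar R(x)=\mathbb E_\pi[R_{\max}\mid x],\qquad m(x)=\mathbb E_\pi\big[|r-\hat r|\mid x\big],\qquad g(x)=\mathbb E_\pi[r\mid x]-v^\pi .
$$
For pair $k=(i,a)$, let $W_k=\mathbf 1(a_i=a)\rho_i(r_i-\hat r(x_i,a))/n$. Then $\xi_k=W_k-\mathbb E[W_k\mid X]$. Each round has at most one nonzero $W_k$. The sum of $\mathbb E[|W_k|\mid X]$ over the pairs of round $i$ is $m(x_i)/n$.

**Dependence within a round.** Condition on $X$ and fix $k$. Let $P_k$ be the set of earlier pairs from the same round. Let $e'_{k-1}$ be $e_{k-1}$ recomputed with $W_j$ replaced by zero for $j\in P_k$. It has three properties:

- It is independent of the round of $k$, so $\mathbb E[e'_{k-1}\xi_k]=0$.
- Projections are 1-Lipschitz, so $|e_{k-1}-e'_{k-1}|\le\sum_{j\in P_k}|W_j|$.
- If $W_k\ne0$, all these $W_j$ vanish. So $(e_{k-1}-e'_{k-1})W_k=0$.

It follows that
$$
\mathbb E[e_{k-1}\xi_k]=-\mathbb E[e_{k-1}-e'_{k-1}]\;\mathbb E[W_k]\le\mathbb E|W_k|\sum_{j\in P_k}\mathbb E|W_j| .
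$$
Summing over $k$, the last term of (6) has conditional mean at most $n^{-2}\sum_im(x_i)^2$.

Now average over $X$. We have $\mathbb E\sum_{k>\ell}\xi_k^2\le\mathbb E\sum_{k>\ell}W_k^2=V(\tau)$, and $\mathbb E\hat B(\tau)^2\le B(\tau)^2+\mathbb E[\bar R^2]/n$. Thus
$$
\mathbb Ee_K^2\le V(\tau)+B(\tau)^2+\frac1n\mathbb E[\bar R^2+m^2]. \tag{7}
$$

**Sampling of contexts.** Let $G=v_X-v^\pi=\frac1n\sum_ig(x_i)$, which has mean zero. Expanding the square gives
$$
\mathbb E(\hat v_{\mathrm{REF}}-v^\pi)^2=\mathbb Ee_K^2+2\,\mathbb E[\hat v_{\mathrm{REF}}\,G]-\frac1n\mathbb E[g^2]. \tag{8}
$$
Let $\hat v^{(i)}$ be the output of (2) when $Z_k$ and $b_k$ are set to zero for all pairs of round $i$. Those steps then do nothing, and the relative order of the other pairs does not depend on round $i$. So $\hat v^{(i)}$ is independent of round $i$, and $\mathbb E[\hat v^{(i)}g(x_i)]=0$.

The projections of $z$ onto $[0,\beta]$ and of $z'$ onto $[0,\beta']$ differ by at most $\max\{|z-z'|,|\beta-\beta'|\}$. By induction along (2),
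$$
|\hat v_{\mathrm{REF}}-\hat v^{(i)}|\le\sum_{k\text{ in round }i}\max\{|Z_k|,b_k\}\le\sum_{k\text{ in round }i}\big(b_k+|W_k|\big).
$$
Given $x_i$, the right side has mean $(\bar R(x_i)+m(x_i))/n$. Hence the last two terms of (8) sum to at most
$$
\frac1n\mathbb E\big[2(\bar R+m)|g|-g^2\big]\le\frac1n\mathbb E\big[(\bar R+m)^2\big]\le\frac2n\mathbb E[\bar R^2+m^2].
$$
By Jensen's inequality, $\mathbb E[\bar R^2+m^2]/n\le\mathrm{Rem}_n$. Combining this with (7) and taking the infimum over $\tau$ proves the theorem. ∎

## D Utility Lemmas

**Lemma 1 (Le Cam).** *If two problems have values that differ by $d$ and logs within total variation $1/2$, every estimator has MSE at least $d^2/8$ on one of them.*

*Proof.* The two squared errors sum to at least $d^2/2$ pointwise. Integrate against the minimum of the two laws, which has mass at least $1/2$, and divide by two. ∎

**Lemma 2.** *For independent pairs $(\rho_i,U_i)$, let $S(t)=\sum_iU_i\mathbf 1(\rho_i\le t)$. Then*
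$$
\mathbb E\sup_{t\le t_0}\big(S(t)-\mathbb ES(t)\big)^2\le16\sum_i\mathbb E\big[U_i^2\mathbf 1(\rho_i\le t_0)\big].
$$

*Proof.* By symmetrization with random signs $\varepsilon_i$, the left side is at most $4\,\mathbb E\sup_{t\le t_0}(\sum_i\varepsilon_iU_i\mathbf 1(\rho_i\le t))^2$. Given the pairs, these are partial sums of independent centered terms, ordered by $\rho_i$. Doob's inequality gives another factor of four. ∎

**Lemma 3.** *For nonincreasing $u:[0,\infty)\to[0,1]$, let*
$$
V_u=\tfrac1n\mathbb E_\mu\big[u(\rho)^2\rho^2(r-\hat r)^2\big],\qquad B_u=\mathbb E_\pi\big[(1-u(\rho))R_{\max}\big].
$$
*Then $\mathrm{Opt}_n\le2(V_u+B_u^2)$.*

*Proof.* For $c\in(0,1)$, let $V_c$ and $B_c$ be the same quantities for the function $\mathbf 1(u>c)$. This function is a threshold rule or a monotone limit of threshold rules, so $V_c+B_c^2\ge\mathrm{Opt}_n$.

We have $V_u=\int_0^12cV_c\,dc$ and $B_u=\int_0^1B_c\,dc$. Since $B_c$ is nondecreasing in $c$, it follows that $B_u^2\ge\int_0^12(1-c)B_c^2\,dc$. Therefore
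$$
V_u+B_u^2\ge\mathrm{Opt}_n\int_0^12\min\{c,1-c\}\,dc=\tfrac12\,\mathrm{Opt}_n .\qquad∎
$$
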